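# A Direct Proof that the k-Feature Set Problem is W[2]-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Cotta and Moscato showed that Feature Set, parameterized by the number of selected features, is W[2]-complete. We give a short proof that uses only the definition of W[2] by weft-two circuits. Hardness follows from the distributive law and a single reduction, and membership from a single formula. The proof does not assume the Normalization Theorem, the hardness of Dominating Set or Hitting Set, or the equality W\*[2] = W[2].

## 1 Introduction

A recurring task in data analysis is to find a few attributes that account for a classification, such as a few genes whose expression separates diseased from healthy tissue. Its combinatorial core is the Feature Set problem, which Davies and Russell [4] proved NP-complete:

- **Input:** A collection of binary examples, each with a binary target value, and an integer $k>0$.
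- **Question:** Can $k$ features be selected so that any two examples with different targets differ on a selected feature?

Cotta and Moscato [3] proved that the problem is W[2]-complete with parameter $k$. Their proof rests on two substantial theorems of Downey and Fellows: the W[2]-hardness of Dominating Set [5], and W\*[2] = W[2] [7]. The second is known to be avoidable. Feature sets are the hitting sets of the sets on which oppositely labeled examples differ, an observation familiar from rough set theory [11]. The shortest arguments we know therefore reduce to and from Hitting Set or Set Cover; see [1] and [10, Corollary S8.1] for this approach to closely related problems on tables.

If the hardness of Hitting Set is granted, there is nothing left to shorten. However, Hitting Set is just Feature Set with a single example of target 0, so that citation contains the whole difficulty. What we simplify is the complete argument, from circuits to examples.

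In [5], that argument passes through the Normalization Theorem and a graph assembled from selection, gap and enforcement gadgets. Flum and Grohe gave simpler treatments, one through first-order model checking [8] and a propositional one [9, Chapter 7]. The latter starts from a layered formula and uses successive reductions to remove the negations, the bottom conjunctions and the top disjunction. Buss and Islam [2] also gave simplified proofs of the basic hardness results for the classes W[t]; we have not been able to compare their constructions with ours in detail.

Here the successive reductions are replaced by one. A feature is a constant-size fragment of a satisfying assignment, tagged with the disjunct it is meant to satisfy. This one object handles negations, bottom gates and the top disjunction together, so it needs only one consistency rule and one correctness proof.

The ingredients have clear precedents. Lemma 1 is a form of the standard distributivity step [8, Lemma 3.1]. Witnessing a false variable by the gap between consecutive true ones comes from [5]. Variables standing for bounded sets of variables appear in [6, 9], and the all-zero example is used in [3]. Our contribution is to combine them into the single construction of the next section.

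## 2 Parameterized Complexity of Feature Set

We use the following notation for the problem:

- **Instance:** Vectors $x^{(1)},\dots,x^{(m)}\in\{0,1\}^n$, targets $t^{(1)},\dots,t^{(m)}\in\{0,1\}$, and a parameter $k>0$.
- **Question:** Is there a $k$-element set $S\subseteq\{1,\dots,n\}$ that meets $\{l : x^{(i)}_l\ne x^{(j)}_l\}$ whenever $t^{(i)}\ne t^{(j)}$?

Recall the definition of W[2] from [5]. Circuits consist of AND, OR and NOT gates and have one output. A gate is *small* if its fan-in is at most two, and *large* otherwise. The *depth* is the maximum number of gates on an input-to-output path, and the *weft* is the maximum number of large gates on such a path.

Let $\mathrm{WCS}_d$ be the following problem: given a circuit of weft at most two and depth at most $d$, and a parameter $k$, decide whether the circuit accepts a vector of *weight* $k$, that is, one with exactly $k$ ones. A problem belongs to W[2] if it has a parameterized reduction to $\mathrm{WCS}_d$ for some constant $d$. Such a reduction maps $(y,k)$ to an equivalent instance $(y',k')$ in time $f(k)|y|^{O(1)}$, with $k'\le g(k)$, for computable $f$ and $g$.

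**Proposition 1:** Feature Set with parameter $k$ is W[2]-complete.

**Proof:** Subsection 2.1 reduces $\mathrm{WCS}_d$ to Feature Set for every fixed $d$. Subsection 2.2 reduces Feature Set to $\mathrm{WCS}_3$. □

### 2.1 Feature Set is W[2]-hard

Fix $d$ and put $w=2^d$. (If small gates are allowed a constant fan-in $c>2$, take $w=c^d$.) Let $(C,k)$ be an instance of $\mathrm{WCS}_d$, where $C$ has size $N$ and inputs $z_1,\dots,z_q$. An *$r$-literal* is an input, a gate whose subcircuit has weft at most $r$, or the negation of either.

**Lemma 1:** Every 0-literal depends on at most $w$ inputs. In polynomial time, $C$ can be written as
$$C\equiv\Phi_1\vee\dots\vee\Phi_A, \tag{1}$$
where each $\Phi_a$ is a conjunction of clauses and each clause is a disjunction of 0-literals.

**Proof:** Let $\ell$ be an $r$-literal. Starting at its gate, follow the wires backwards, stopping at every input or large gate. There are at most $w$ stopping points, and their values determine $\ell$. If $r=0$, they are all inputs, which proves the first assertion.

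If $r\ge1$, each stopping point, and also its negation, is a single conjunction or a single disjunction of at most $N$ many $(r-1)$-literals. The truth table of $\ell$ expresses it as a disjunction of at most $2^w$ products, each with at most $w$ such factors. Multiplying out gives a DNF over $(r-1)$-literals with at most $(2N)^w$ terms. Negating the DNF of $\neg\ell$ gives a CNF for $\ell$ with the same bound.

Now write the output of $C$ as a DNF over 1-literals, and replace each of these by its CNF over 0-literals. The result is (1). □

If $k>q$ or $A=0$, the reduction returns a fixed no-instance. Assume from now on that neither holds.

**Traces.** A *trace* is an integer sequence
$$0=s(0)<s(1)<\dots<s(k)<s(k+1)=q+1.$$
It encodes the weight-$k$ vector $z$ whose ones are at $s(1),\dots,s(k)$. Each bit of $z$, whether zero or one, can be read from two consecutive entries:
$$\text{if } s(i)\le v<s(i+1), \text{ then } z_v=1 \text{ exactly when } v=s(i). \tag{2}$$
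Hence the value of any 0-literal can be read from at most $2w$ entries of the trace.

**Features.** A *window* is a set $I$ with $\{0,k+1\}\subseteq I\subseteq\{0,\dots,k+1\}$ and $|I|\le 2w+2$. The new parameter $k'$ is the number of windows.

The *block* $B_I$ consists of all pairs $(a,p)$ such that $1\le a\le A$ and $p$ is a strictly increasing integer function on $I$ with $p(0)=0$ and $p(k+1)=q+1$. We call $a$ the *tag*. The blocks are disjoint, and their members are the features.

Two features in different blocks *clash* if their tags differ or their functions disagree at a common index. A feature $(a,p)$ *certifies* a 0-literal if rule (2), applied to $p$, gives values to all of the literal's at most $w$ inputs, and these values make the literal true.

**Examples.** Take the all-zero vector with target 0. With target 1, take the incidence vector of each of the following sets of features:

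- **(E1)** $B_I$, for each window $I$.
- **(E2)** $(B_I\cup B_J)\setminus\{u,u'\}$, for each clashing pair $u\in B_I$, $u'\in B_J$.
- **(E3)** The set of features that have a tag other than $b$ or certify a literal of $K$, for each $b\in\{1,\dots,A\}$ and each clause $K$ of $\Phi_b$.

Only the zero vector has target 0, so a set of $k'$ features is a solution exactly when it meets all these sets.

We have $k'\le(k+1)^{2w}$, and there are at most $Ak'q^{2w}$ features. Since $w$ is constant and $k\le q$, the construction takes polynomial time. It remains to show that $C$ accepts a weight-$k$ vector if and only if the new instance has a solution.

Suppose that $C$ accepts a weight-$k$ vector $z$ with trace $s$. Choose $a$ such that $z$ satisfies $\Phi_a$, and let
$$S=\{(a,s|_I) : I \text{ is a window}\}. \tag{3}$$
This set has one feature in each block and no clashing pair, so it has size $k'$ and meets the sets (E1) and (E2). Any of its members lies in every set (E3) with $b\ne a$. If $b=a$, the clause $K$ has a literal that is true at $z$. The at most $2w$ indices needed to read that literal lie in some window $I$, and $(a,s|_I)$ certifies it. Thus $S$ is a solution.

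Conversely, let $S$ be a solution. It has $k'$ members and meets the $k'$ disjoint blocks (E1), so it has exactly one member in each. No two members clash, since $S$ would otherwise miss the corresponding set (E2). Therefore all members have the same tag $a$, and their functions are restrictions of one function $s$ on $\{0,\dots,k+1\}$. In other words, $S$ has the form (3).

Any two indices share a window, so $s$ is strictly increasing and is the trace of a weight-$k$ vector $z$. For each clause $K$ of $\Phi_a$, some member of $S$ lies in the corresponding set (E3). That member has tag $a$, so it certifies a literal of $K$, which is true at $z$ by (2). Hence $z$ satisfies $\Phi_a$, and $C$ accepts $z$.

### 2.2 Feature Set belongs to W[2]

Given an instance of Feature Set, take one input $y_l$ for each feature and form the discernibility formula (compare [11])
$$E=\bigwedge_{i,j\,:\;t^{(i)}\ne t^{(j)}}\ \ \bigvee_{l\,:\;x^{(i)}_l\ne x^{(j)}_l} y_l. \tag{4}$$
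An empty disjunction is written as $y_1\wedge\neg y_1$, and an empty conjunction as $y_1\vee\neg y_1$. This is a circuit of weft at most two and depth at most three, and it can be built in polynomial time. By the definition of the problem, the weight-$k$ vectors it accepts are exactly the incidence vectors of the solutions. So $(E,k)$ is an equivalent instance of $\mathrm{WCS}_3$.

## 3 Conclusions

The W[2]-completeness of Feature Set follows from two elementary facts. Small gates can be multiplied out at polynomial cost, and each bit of a weight-$k$ vector can be read from two consecutive entries of its trace.

The results usually cited for hardness now become consequences. The sets (E1)–(E3) form an instance of Hitting Set, and they can also be read as the clauses of a monotone CNF formula. Subsection 2.1 therefore also proves that Hitting Set is W[2]-hard, and it proves the weft-two case of the Normalization Theorem in monotone form.

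Our reduction increases the parameter polynomially, with an exponent that depends on the circuit depth. For transferring precise running-time lower bounds, the parameter-preserving reduction from Dominating Set in [3] remains the appropriate tool.
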